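\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\qn}{q_{\mathrm{new}}}
\newcommand{\qc}{q_{\mathrm{cert}}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\pad}{\operatorname{pad}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}
\title[Finite Rewrite Systems for Congruence Closure Modulo Groups]{Finite Ground Rewrite Systems for Decidable Congruence Closure Modulo Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that the congruence closure of finitely many ground equations modulo the group axioms, with uninterpreted symbols allowed, is decidable if and only if it is represented by a finite system of ground flat rules with new constants. The system is a conservative extension of the equations. Together with the usual rules for groups, it terminates modulo associativity on all terms. It is confluent on the terms of the original signature, though not in general on all terms containing new constants. The proof rests on a result about string rewriting: there is a fixed group $V$ such that, for every finitely presented group $\Gamma$ with decidable word problem, $\Gamma\times V$ is presented by a finite terminating system in which each element of $\Gamma$ has exactly one irreducible word. The construction takes a decision procedure as input. It also applies to any finite combination of semigroup, monoid and group symbols, provided that the equations do not identify distinct units.
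\end{abstract}

\maketitle

\section{Introduction}

Congruence closure decides which ground equations follow from finitely many given ones~\cite{DST80,NO80}. In Kapur's formulation~\cite{Kap97}, its output is a finite ground rewrite system over a signature with new constants, and two terms are congruent exactly when their normal forms agree. Finite systems of this kind also exist in the presence of associative-commutative symbols~\cite{BTV03,Kap23}.

Kim~\cite{Kim25} extended this approach to the group axioms $G$. From a finite set $E$ of ground equations, the completion procedure of that paper produces ground flat rules which, together with the usual rules for groups, are convergent modulo associativity and represent the congruence closure~\cite[Theorems~3.21 and~3.22]{Kim25}. There may be infinitely many rules. Their number is shown to be finite when a monoid presentation extracted from $E$ defines a finite group~\cite[Proposition~3.30]{Kim25}. An evident necessary condition for finiteness is that the word problem for $E$ be decidable.

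This paper proves that the necessary condition is sufficient, if the rules are built in a different way (Theorem~\ref{thm:main}). For every $E$ with decidable word problem, there is a finite set of ground flat rules that is conservative over $E$, terminates on all terms, and gives each congruence class of original terms a single normal form. No rewriting strategy, conditional rule or new function symbol of positive arity is used. Normal forms are also unique for many terms that contain new constants. If the signature consists of the group symbols and constants, they are unique for every term that is equal to an original term.

The approach can be outlined as follows. A machine that computes normal forms has to find both ends of its input, but a rewrite rule cannot see where a word ends. End markers do not help at once, because the group axioms give each marker an inverse, and markers can then occur in any order. The markers and the tape cells are therefore given values in an auxiliary group. The cells take the values $z$ and $s$ in the Klein bottle group $\langle z,s\mid zsz=s\rangle$. No nonempty product of cells is trivial, and yet the relation $s=zsz$ supplies any amount of work space. The markers $\ell$ and $r$ are central and satisfy $\ell s^2r=1$. They drift outwards, and counting exponents shows that a nonempty irreducible word with trivial auxiliary value has a marker at each end. Such a word turns out to have the shape
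\[
\ell\; z_{y_1}\cdots z_{y_n}\; s\,z^n s\; r ,
\]
where the labels $y_j$ carry the data. Finitely many rules can only force $y_1\cdots y_n$ to lie in a regular language. Two further free direct factors make this sufficient, since they allow a regular language to certify a computation.

The theorem has two restrictions: confluence is not obtained on all terms over the new constants, and the rules are computed from a decision procedure. The first cannot be removed for extensions that retract onto the original algebra. This class includes the extensions made by completion, which therefore diverges on some decidable inputs (Proposition~\ref{prop:sharp}). The second cannot be removed at all (Remark~\ref{rem:uniform}).

Simulating a decision procedure by rules over auxiliary symbols is an old idea. The closest results known to us are those of Bauer~\cite{Bau85}, who rewrites in two phases, and Dei\ss~\cite{Dei92}, who uses conditional rules. They are discussed in Section~\ref{sec:conclusion}.

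\section{Preliminaries}

The notation follows~\cite{Kim25}. Let $\Sigma$ be a finite set of function symbols and $C_0$ a finite nonempty set of constants. The ground terms over $\Sigma$ and a set of constants $C$ form the set $T(\Sigma,C)$. The terms in $T(\Sigma,C_0)$ are called \emph{original}. The associative symbols form a set $\Sigma_A\subseteq\Sigma$, and terms are identified modulo their associativity axioms $A$. For $f\in\Sigma_A$ and a word $u$ of at least two constants, $f(u)$ is the $f$-product of those constants.

Each $f\in\Sigma_A$ is a \emph{semigroup symbol}, a \emph{monoid symbol} with a unit $1_f\in C_0$, or a \emph{group symbol} with a unit $1_f\in C_0$ and its own inverse symbol $i_f\in\Sigma$. The other symbols of $\Sigma$ are \emph{uninterpreted}. We write $G$ for the set of all the corresponding axioms. The system $R(G)$ contains $f(x,1_f)\to x$ and $f(1_f,x)\to x$ for each monoid or group symbol, and
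\begin{gather*}
i_f(1_f)\to 1_f,\qquad i_f(i_f(x))\to x,\qquad i_f(f(x,y))\to f(i_f(y),i_f(x)),\\
f(x,i_f(x))\to 1_f,\qquad f(i_f(x),x)\to 1_f
\end{gather*}
for each group symbol. The main theorems of~\cite{Kim25} concern one group symbol and any number of semigroup symbols.

For a set $E$ of ground equations or rules, $\approx_E^G$ is the congruence on ground terms generated by $E$ and the instances of $G$. We say that $E$ \emph{separates units} if no two distinct unit constants are related by $\approx_E^G$. This is automatic when there is at most one unit. Since two symbols are allowed to share a unit, it can always be arranged by writing a single constant for equal units in $E$, $G$ and $R(G)$.

A \emph{ground flat rule} has one of the forms $c\to d$, $g(c_1,\ldots,c_n)\to d$ or $f(u)\to f(v)$, where $c,c_j,d$ are constants, $g\in\Sigma$, $f\in\Sigma_A$, and $u,v$ are words of constants. For a set $R$ of such rules, $\Rightarrow_R$ denotes rewriting of ground terms by $R\cup R(G)$ modulo $A$.

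\begin{defi}\label{def:ext}
A \emph{finite extension} consists of a finite set of constants $C\supseteq C_0$, a finite set $R$ of ground flat rules over $C$, and a partial map that \emph{assigns} constants of $C\setminus C_0$ to associative symbols. Each unassigned constant must be $\approx_R^G$-equal to an original term. The extension is \emph{conservative} over $E$ if $\approx_R^G$ and $\approx_E^G$ agree on original terms.

The \emph{family} of $f\in\Sigma_A$ consists of $f$, of $i_f$ if it exists, and of the constants assigned to $f$. An occurrence of a subterm is \emph{outer} unless its root symbol and its parent symbol lie in the same family. In particular, the whole term is outer. A term is \emph{admissible} if each of its outer subterms is $\approx_R^G$-equal to an original term.
\end{defi}

Original terms are admissible. If there is just one associative symbol, then $t$ is admissible precisely when $t$ and all arguments of uninterpreted symbols in $t$ are equal to original terms.

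The empty word is denoted by $\lambda$, and the free group of rank two by $F_2$. Put
\[
K=\langle z,s\mid zsz=s\rangle,\qquad U=K\times\langle\ell\rangle,\qquad V=F_2\times F_2\times U,
\]
where $\langle \ell\rangle$ is infinite cyclic. Each element of $K$ is uniquely of the form $z^cs^m$ with $c,m\in\mathbb Z$, and $s^2$ is central. Hence $r:=\ell^{-1}s^{-2}$ is central in $U$. Direct factors are regarded as submonoids in the usual way.

\section{Finite String Rewriting Systems}\label{sec:strings}

In this section, $M$ is a finitely presented monoid with decidable word problem, and $H=M\times F_2\times F_2$. We construct a finite terminating system on words with values in $M\times V=H\times U$, in which each element of $M$ has one irreducible word. The \emph{value} of a word $w$ is always denoted by $\pi(w)$.

\subsection{A Regular Set of Representatives}

Finite automata with a register in $F_2\times F_2$ accept all recursively enumerable languages~\cite{MS01}. The first lemma uses this idea, taking care that each accepted word has only one computation.

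\begin{lem}\label{lem:regular}
There are a finite alphabet $Y$, a homomorphism $\pi\colon Y^*\to H$ and a regular language $L\subseteq Y^*$ such that $\lambda\in L$, $\pi(L)=H$, and each element of $M$ is the value of exactly one word of $L$.
\end{lem}

\begin{proof}
Let $I$ be a finite generating set of $M$, and let $N\subseteq I^+$ consist of the length-lexicographically least representatives of the elements other than $1$. Then $N$ is decidable.

We use a deterministic queue machine over a finite alphabet $J\supseteq I\cup\{\$\}$. In a nonhalting state, it removes the first letter of its queue, appends a word and changes its state, according to a finite table of transitions. Such machines simulate Turing machines~\cite{Man74}, so there is one that accepts $u\$$ exactly when $u\in N$. By keeping a marker in the queue and removing it last, we arrange that on every input $u\$$ the queue is nonempty in nonhalting states and empty upon acceptance.

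Identify $J$ with a free basis of a subgroup of $F_2$. The alphabet $Y$ consists of $I$, the free generators of both factors $F_2$ and their inverses, and the following letters:
\[
\pi(\hat x)=(x,x,1),\qquad \pi(\hat{\$})=(1,\$,1),\qquad
\pi(\hat\tau)=(1,w,c),\qquad \pi(\check b)=(1,b^{-1},b^{-1}).
\]
Here $x\in I$, $b\in J$, and $\tau$ is a transition that removes $c$ and appends $w$. Let $L_1$ be the regular language of all words
\[
\hat x_1\cdots\hat x_m\,\hat{\$}\,\hat\tau_1\cdots\hat\tau_n\,\check b_1\cdots\check b_k
\]
in which $\tau_1\cdots\tau_n$ is a path in the state graph from the initial state to the accepting state. Write $u=x_1\cdots x_m$, and let $\tau_j$ remove $c_j$ and append $w_j$. The displayed word has its value in $M$ if and only if
\begin{equation}\label{eq:queue}
u\,\$\,w_1\cdots w_n=c_1\cdots c_n=b_k\cdots b_1\quad\text{in } J^*,
\end{equation}
and its value is then that of $u$.

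Assume~\eqref{eq:queue}, and suppose that $\tau_1,\ldots,\tau_j$ are the first $j<n$ steps of the run on $u\$$. The queue then holds the word $v$ with $c_1\cdots c_jv=u\$w_1\cdots w_j$. It is nonempty, so it begins with $c_{j+1}$, and the next step is $\tau_{j+1}$. By induction the path is the actual run. Thus $u\in N$, and $u$ determines the whole word. Conversely, the accepting run of each $u\in N$ gives a solution of~\eqref{eq:queue}. Hence $L_1$ contains exactly one word for each element of $M\setminus\{1\}$, and none for $1$.

Let $L_2$ consist of the words $uv_1v_2$, where $u\in I^*$, $v_j$ is a freely reduced word in the generators of the $j$th factor $F_2$, and $v_1v_2\neq\lambda$. It is regular, and $\pi(L_2)=H\setminus M$. Take $L=\{\lambda\}\cup L_1\cup L_2$.
\end{proof}

A \emph{label} is a letter of $Y$ or the \emph{blank} $\square$, which has value $1$. An \emph{exchange} replaces two adjacent labels by two labels with the same product in $H$.

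\begin{lem}\label{lem:exchange}
After finitely many letters are added to $Y$, the following holds. If $u,v\in Y^*$ have the same value, then for some $n\geq |u|,|v|$ a sequence of exchanges turns $u\square^{n-|u|}$ into $v\square^{n-|v|}$.
\end{lem}

\begin{proof}
The monoid $H$ is finitely presented, so it has finitely many defining relations over $Y$. Add a letter for each nonempty prefix of a side of a relation, with the value of that prefix. Exchanges move blanks freely. They can also contract such a prefix to its letter, leaving blanks, and undo this contraction. Given enough blanks, they can therefore eliminate the added letters from $u$ and $v$. They can also apply a defining relation: contract one side, exchange its letter for that of the other side, and expand. An empty side is represented by a blank.
\end{proof}

From now on $Y$ is the enlarged alphabet, and $L$ is unchanged.

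\subsection{A Sweeping Machine and Its Rules}

Let $D$ be the set of \emph{tiles} $z_y$ and $s_y$, where $y$ is a label. They are called $z$-tiles and $s$-tiles, and their values in $H\times U$ are $(\pi(y),z)$ and $(\pi(y),s)$. We write $z$ and $s$ for $z_\square$ and $s_\square$. Exchanging labels preserves the value of a word of tiles. So does \emph{padding} an $s$-tile, which means replacing $s_y$ by $zs_yz$.

A word of tiles is \emph{tidy} if it has no $s$-tile, or if it has the form
\[
z_{y_1}\cdots z_{y_n}w\qquad\text{with } y_1\cdots y_n\in L \text{ and } w\in\{z,s\}^*.
\]
The tidy words form a regular language. A word $u\,zsz\,v$ is tidy if and only if $u\,s\,v$ is tidy. Hence $zsz$ and $s$ act in the same way on the states of the minimal complete deterministic automaton for this language.

The machine has a finite set of states $Q$, a finite work alphabet $\Omega$ with a distinguished symbol $\bot$, and a function $\delta\colon Q\times D\times\Omega\to Q\times\Omega$. Some states are \emph{start states} and some are \emph{halting}. A function $\eta$ maps nonhalting states to start states, two of which are called $\qc$ and $\qn$. A work symbol may carry a \emph{command}, which is a pair of labels. A \emph{tape} is a nonempty word over $D\times\Omega$.

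A \emph{pass} begins in a start state and reads the tape from left to right, updating the state and the work symbols by $\delta$. If the final state $q$ is halting, the machine stops. Otherwise it returns from right to left. Whenever the work symbol at a position $j$ other than the last carries a command, that pair replaces the labels at $j$ and $j+1$, provided this is an exchange. If $\eta(q)=\qn$, then every $s$-tile is afterwards padded, and the new tiles receive the work symbol $\bot$. The next pass begins in $\eta(q)$.

The program has two parts, with disjoint sets of states that are each closed under $\delta$.

\medskip\noindent\textbf{Certifying.} A pass from $\qc$ runs the minimal automaton for tidy words on the tiles and writes $\bot$, which carries no command, everywhere. The states of this automaton are the \emph{certifying states}, and $\qc$ is the only start state among them. Its accepting states are the only halting states of the machine. On its other states, $\eta$ takes the value $\qn$.

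\medskip\noindent\textbf{Rounds.} Fix a Turing machine $\mathcal S$ which, on input $u\in Y^*$, searches for a word $v\in L$, a number $n$, and a list of exchanges turning $u\square^{n-|u|}$ into $v\square^{n-|v|}$. It halts on every input by Lemmas~\ref{lem:regular} and~\ref{lem:exchange}. A \emph{round} begins in $\qn$, overwrites all old work symbols, and treats the word of tiles $w$ as follows.
\begin{enumerate}
\item If $w$ has no $s$-tile, go to $\qc$.
\item Let $u$ be the word of nonblank labels of $w$, and let $k$ be the number of tiles before the first $s$-tile. Run $\mathcal S$ on $u$. If it needs more than $|w|$ tape squares, or returns a number $n>k$, go to $\qn$ without issuing a command.
\item Otherwise, use exchanges to move all nonblank labels to the left end, perform the exchanges listed by $\mathcal S$, and go to $\qc$. The word of tiles is now tidy.
\end{enumerate}
This is a deterministic algorithm in linear space, so it can be carried out by passes with a suitable $\Omega$. A head mark moves right in one pass. To move it left, advance a second mark from the first position, one step per pass, until a pass finds the two marks adjacent. An exchange is made by writing a command and erasing it in the next pass.

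Every round ends, so it repeats no configuration and takes fewer than $b^{|w|}$ passes, for a constant $b$. We finally add to each work symbol a digit in base $b$, so that the tape holds a counter with its least significant digit on the left. A pass from $\qn$ sets the counter to zero. A pass from any start state other than $\qn$ and $\qc$ adds one to it, and on overflow the next state is $\qn$. The counter does not affect a round begun in $\qn$. Its purpose is to make the machine halt from arbitrary configurations, a requirement familiar from~\cite{Dav56,BO84}.

\begin{lem}\label{lem:halt}
The machine halts from every start state on every tape. This remains true if factors $zsz$ may be replaced by $s$ during certifying passes.
\end{lem}

\begin{proof}
Because of the counter, the machine reaches $\qn$ or $\qc$. From $\qc$ it halts or reaches $\qn$. A round either ends in $\qc$ with a tidy word, after which the machine halts, or pads all $s$-tiles and starts another round. In the second case $u$ is unchanged, while $k$ and $|w|$ increase. As $\mathcal S$ halts on $u$, the second case occurs only finitely often. The permitted replacements affect neither tidiness nor the final state of a certifying pass.
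\end{proof}

The machine is now turned into rules. The alphabet $\Delta_0$ consists of four \emph{markers} $\ell,\ell^{-1},r,r^{-1}$ and three kinds of \emph{cells}, each holding a tile $d$ and a work symbol $\omega$:
\begin{itemize}
\item \emph{unread} cells $(d,\omega)$;
\item \emph{read} cells $[p,d,\omega,q]$, with \emph{source} $p$ and \emph{target} $q$, where $(q,\omega)=\delta(p,d,\omega')$ for some $\omega'$;
\item \emph{returning} cells $\langle d,\omega,p\rangle$, where $p$ is a start state.
\end{itemize}
A marker has its value in $U$, and a cell has the value of its tile. If the cell $x$ holds $d$ and $\omega$, and $\delta(p,d,\omega)=(q,\omega')$, put $\rd(p,x)=[p,d,\omega',q]$. Put $\pad_p(d,\omega)=(z,\bot)(d,\omega)(z,\bot)$ if $p=\qn$ and $d$ is an $s$-tile, and $\pad_p(d,\omega)=(d,\omega)$ otherwise. The finite system $P_0$ is given in Figure~\ref{fig:rules}.

\begin{figure}[t]
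\hrule\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lp{0.78\textwidth}}
DRIFT: & $x\,\ell^{\varepsilon}\to\ell^{\varepsilon}x$,\qquad $r^{\varepsilon}x\to x\,r^{\varepsilon}$,\qquad $r^{\varepsilon}\ell^{\varepsilon'}\to\ell^{\varepsilon'}r^{\varepsilon}$.\\
CANCEL: & $\ell^{\varepsilon}\ell^{-\varepsilon}\to\lambda$,\qquad $r^{\varepsilon}r^{-\varepsilon}\to\lambda$.\\
SQUARE: & $x\,x'\to\ell^{-1}r^{-1}$, if both cells hold the tile $s$.\\
START: & $\ell\,x\to\ell\,\rd(\qc,x)$, if $x$ is unread, or is read with a source that is not a start state.\\
READ: & $x'x\to x'\rd(q,x)$, if $x'$ is read with target $q$, and $x$ is unread or is read with a source other than $q$.\\
TURN: & $[p,d,\omega,q]\,r\to\langle d,\omega,\eta(q)\rangle\,r$, if $q$ is not halting.\\
BACK: & $[p_1,d_1,\omega_1,q_1]\langle d_2,\omega_2,p\rangle\to\langle d_1',\omega_1,p\rangle\pad_p(d_2',\omega_2)$. If $\omega_1$ carries a command that is an exchange on $d_1d_2$, then $d_1'd_2'$ is its result. Otherwise $d_1'd_2'=d_1d_2$.\\
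RESTART: & $\ell\,\langle d,\omega,p\rangle\to\ell\,\rd(p,x)\,v$, where $\pad_p(d,\omega)=xv$.\\
SHRINK: & $[p_0,z,\bot,p_1][p_1,s,\bot,p_2][p_2,z,\bot,p_3]\to[p_0,s,\bot,p_3]$, if $p_0$ is a certifying state.
\end{tabular}
\medskip\hrule
\caption{The system $P_0$. Here $x,x'$ are cells and $\varepsilon,\varepsilon'\in\{1,-1\}$.}\label{fig:rules}
\end{figure}

The right-hand side of SHRINK is a read cell because $zsz$ and $s$ act alike on certifying states. Every rule preserves values, since the markers are central, $s^2=\ell^{-1}r^{-1}$ and $zsz=s$. The map $\pi\colon\Delta_0^*\to H\times U$ is onto, since $s^{-1}=s\ell r$, $z^{-1}=szs^{-1}$, and the labels generate $H$.

\subsection{Termination and Normal Forms}

\begin{lem}\label{lem:sn}
The system $P_0$ terminates on all words over $\Delta_0$.
\end{lem}

\begin{proof}
Suppose there is an infinite derivation. No rule increases the number of $s$-tiles, so SQUARE is used finitely often. After its last use no markers are created, so CANCEL and the third DRIFT rule are also used finitely often. We may thus assume that none of these rules is used.

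The markers now form a fixed sequence, which cuts the word into finitely many, possibly empty, \emph{segments} of cells. Each step changes one segment or moves a cell across a marker. Each marker lets cells through in one direction only. Start with a segment that changes infinitely often, and pass to a neighbour as long as that neighbour sends infinitely many cells to the current segment. We never turn back, so we arrive at a segment $\sigma$ that changes infinitely often and receives only finitely many cells. We may assume it receives none. It can still lose cells at its ends.

First, suppose that TURN is used finitely often in $\sigma$, and consider the time after its last use. Regard BACK as moving a returning head one cell to the left. No new heads appear, and the heads keep their order. Cells are created only by RESTART, which removes a head, or by BACK, to the right of the head that moves. So once all heads to the left of a given head have made their last step, the number of cells to its left never increases, and it decreases with each move of that head. By induction from the left, BACK and RESTART are used finitely often. The length of $\sigma$ is then nonincreasing, hence eventually constant, and only START and READ remain. Under these rules the first cell changes at most once. Once a cell has stopped changing, the next cell changes at most once. This contradicts the choice of $\sigma$.

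Next, suppose that TURN is used infinitely often in $\sigma$. Then the marker on the right of $\sigma$ is $r$. After a use of TURN, the segment ends with a returning cell followed by zero or more unread cells. This form persists, and prevents another TURN, until that returning head disappears. It can disappear only from the first position, either by crossing a marker $r^{\pm1}$ or by RESTART. In the former case all remaining cells are unread and the marker on the left is not $\ell$, so no cell of $\sigma$ is ever read again, which is impossible. In the latter case $\sigma$ lies between $\ell$ and $r$, and consists of a cell $\rd(p,x)$, with $p$ a start state, followed by unread cells. From then on the steps in $\sigma$ carry out exactly the passes of the machine, interleaved with SHRINK in certifying passes. By Lemma~\ref{lem:halt} there are finitely many passes, a contradiction.
\end{proof}

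\begin{lem}\label{lem:irr}
Each $g\in M$ is the value of exactly one $P_0$-irreducible word $\nu(g)$. We have $\nu(1)=\lambda$. For $g\neq1$, the word $\nu(g)$ consists of $\ell$, a nonempty word of cells, and $r$.
\end{lem}

\begin{proof}
Existence follows from surjectivity and termination. By DRIFT and CANCEL, an irreducible word has the form $\ell^aw\,r^b$, where $a,b\in\mathbb Z$ and $w$ consists of cells. If $w$ holds $m$ $s$-tiles, then the $U$-component of its value is
\[
\ell^{a-b}z^cs^{m-2b},
\]
where $c$ is the alternating sum of the lengths of the $m+1$ possibly empty runs of $z$-tiles. Suppose the value lies in $M$. Then $a=b$, $m=2b$ and $c=0$. If $m=0$, the word is empty.

Otherwise $a=b\geq1$, so $w$ lies between $\ell$ and $r$. A leftmost cell that is not read would allow START, RESTART, READ or BACK. Hence all cells are read. By START, READ and TURN, the first source is a start state, each target equals the next source, and the last target is halting. Thus $w$ records an accepting certifying pass. Its word of tiles determines $w$ and is tidy, say
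\[
z_{y_1}\cdots z_{y_n}\,z^{k_0}s\,z^{k_1}\cdots s\,z^{k_m},\qquad y_1\cdots y_n\in L.
\]
By SQUARE, $k_j>0$ for $0<j<m$. By SHRINK, $k_{j-1}k_j=0$ for $1\leq j\leq m$. As $m\geq 2$, this forces $m=2$, $k_1>0$ and $k_0=k_2=0$. Then $a=b=1$, and $c=0$ gives $k_1=n$. The irreducible word is therefore determined by the nonempty word $y_1\cdots y_n\in L$, and it has the same value. The claim follows from Lemma~\ref{lem:regular}.
\end{proof}

For the application, prescribed elements of $M$ must be irreducible letters. This is arranged in the proof of the following theorem.

\begin{thm}\label{thm:strings}
Let $M$ be a finitely presented monoid with decidable word problem, and let $X\subseteq M\setminus\{1\}$ be finite. There are a finite alphabet $\Delta\supseteq X$, a surjective homomorphism $\pi\colon\Delta^*\to M\times V$ that fixes $X$, and a finite terminating string rewriting system $P$ over $\Delta$ such that:
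\begin{enumerate}[label=(\roman*)]
\item each rule preserves $\pi$ and has a left-hand side of length at least two;
\item each element of $M$ is the value of exactly one irreducible word;
\item if $M$ is a group, then for each $b\in\Delta$ there is $\bar b\in\Delta$ with $\pi(\bar b)=\pi(b)^{-1}$, and $P$ presents $M\times V$.
\end{enumerate}
\end{thm}

\begin{proof}
If $M$ is a group, close $X$ under inverses and take a set $\bar\Delta_0$ of new letters $\bar b$, for $b\in\Delta_0$. Otherwise let $\bar\Delta_0=\emptyset$. Put $\Delta=\Delta_0\cup\bar\Delta_0\cup X$. Define a homomorphism $\theta\colon\Delta^*\to\Delta_0^*$ that fixes $\Delta_0$, sends $x\in X$ to $\nu(x)$, and sends $\bar b$ to some $P_0$-irreducible word of value $\pi(b)^{-1}$. The image of each letter is nonempty and irreducible. Extend $\pi$ through $\theta$. The rules of $P$ are:
\begin{enumerate}[label=(\alph*)]
\item $u\to v$, whenever $u\in\Delta^*$, $|u|\leq3$ and $\theta(u)\to_{P_0}v$;
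\item $u\to\theta(u)$, whenever $|u|=2$ and $u$ contains a letter of $\bar\Delta_0$;
\item $\nu(x)\to x$, for $x\in X$.
\end{enumerate}
Then (i) holds. A step (a) becomes a $P_0$-step under $\theta$. The other steps leave the $\theta$-image unchanged and decrease, lexicographically, the pair formed by the number of letters from $\bar\Delta_0$ and the length. So $P$ terminates.

Let $u$ be $P$-irreducible with value $g\in M$. Left-hand sides of $P_0$ have length at most three, so $\theta(u)$ is irreducible by (a), and $\theta(u)=\nu(g)$. Letters of $\bar\Delta_0$ have values outside $M$, so by (b) none occurs in $u$. If some $x\in X$ occurs in $u$, then $\nu(x)$ is a factor of $\nu(g)$. The positions of the markers give $\nu(x)=\nu(g)$, so $u=x=g$. Otherwise $u=\nu(g)$, and $g\notin X$ by (c). This proves (ii).

In the group case inverse letters exist by construction. Every word of value $1$ reduces to $\lambda$, so $P$ presents a group on which $\pi$ has trivial kernel.
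\end{proof}

A string rewriting system is \emph{$\lambda$-confluent} if it is confluent on the congruence class of the empty word.

\begin{cor}\label{cor:lambda}
A finitely presented group $\Gamma$ has decidable word problem if and only if $\Gamma\times V$ is presented by a finite, terminating, $\lambda$-confluent system. A finitely generated group has decidable word problem if and only if it embeds in a group presented by such a system.
\end{cor}

\begin{proof}
With such a system, a word is trivial exactly when its reduction ends in $\lambda$. The converses follow from Theorem~\ref{thm:strings} and from Clapham's theorem that a finitely generated group with decidable word problem embeds in a finitely presented one with decidable word problem~\cite{Cla67}.
\end{proof}

\section{Congruence Closure Modulo Groups, Monoids, and Semigroups}\label{sec:cc}

In this section, $E$ is a finite set of equations between original terms that separates units, and $\TT=T(\Sigma,C_0)/{\approx_E^G}$. The class of a term $t$ is written $[t]$.

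\subsection{Construction of the Ground Flat Rules}

The construction has three phases. The first extracts a finitely presented algebra for each associative symbol, the second applies Theorem~\ref{thm:strings} to it, and the third writes down the rules.

\medskip\noindent\textbf{Phase I.} Let $X\subseteq\TT$ be the finite set of classes of the constants in $C_0$ and of the subterms of $E$, with associative symbols written as binary symbols. Name each class in $X$ by the unit it contains, failing that by a constant of $C_0$ that it contains, and failing that by a new constant. We identify these classes with their names. All units thus belong to $X$. Let $S$ consist of the equations
\[
g([t_1],\ldots,[t_n])\approx[g(t_1,\ldots,t_n)]
\]
for the nonconstant subterms $g(t_1,\ldots,t_n)$ of $E$. For $f\in\Sigma_A$, let $\Gamma_f$ be the semigroup, monoid or group, according to the kind of $f$, with generators $X$ and with the equations of $S$ headed by $f$ or $i_f$ as relations. If $f$ has a unit, then $1_f$ is the identity of $\Gamma_f$.
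\medskip

The equations of $S$ hold in $\TT$. Hence each left side determines its right side, and there is a homomorphism $\Gamma_f\to\TT$ fixing $X$. In particular $X\subseteq\Gamma_f$.

\begin{exa}
Let $f$ be a group symbol with inverse $i$ and unit $1$, let $h$ be uninterpreted, and let
\[
E=\{f(a,b)\approx f(b,a),\ h(f(a,b))\approx a,\ h(f(b,a))\approx i(a)\}.
\]
Then $X=\{1,a,b,c\}$ with $c=[f(a,b)]$, and $S=\{f(ab)\approx c,\ f(ba)\approx c,\ i(a)\approx a,\ h(c)\approx a\}$. So $\Gamma_f\cong\mathbb Z/2\times\mathbb Z$. The relation $i(a)\approx a$ is forced by the uninterpreted symbol.
\end{exa}

We need an explicit model, which is an instance of the usual free amalgamation for disjoint signatures (cf.~\cite{BS98}). For each $f$, let $H_f$ be an algebra of the kind of $f$ that contains $\Gamma_f$ as a subalgebra. For a set $Z$, let $H_f[Z]$ be the free product of $H_f$ with the free algebra of the same kind on $Z$. Its elements are uniquely written as \emph{reduced sequences}. The entries of such a sequence are elements of $H_f$, elements of $Z$ and, for groups, inverses of elements of $Z$. No two adjacent entries lie in $H_f$, and no element of $Z$ is adjacent to its inverse. For monoids and groups no entry is the identity, and for semigroups the sequence is nonempty.

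Let $\NN(H)$ be the smallest set of formal expressions that contains $X$ and the following:
\begin{enumerate}[label=(\roman*)]
\item $(h,a_1,\ldots,a_n)$, if $h$ is uninterpreted of arity $n$, the $a_j$ are expressions, and $h(a_1,\ldots,a_n)$ is not a left side in $S$;
\item $(f,w)$, if $w\in H_f[Z]\setminus(X\cup Z)$ for a set $Z$ of expressions that are neither in $X$ nor of the form $(f,w')$.
\end{enumerate}
Let $N_0$ be the set of expressions (i), let $N_f$ be the set of expressions $(f,w)$, and put $Z_f=\NN(H)\setminus(X\cup N_f)$. Dropping the tag $f$ is a bijection $\NN(H)\to H_f[Z_f]$, through which we interpret $f$ and $i_f$. An uninterpreted symbol is interpreted by $S$ where $S$ applies and by (i) elsewhere, and $c\in C_0$ is interpreted as $[c]$. Each subterm $t$ of $E$ evaluates to $[t]$, so $\NN(H)$ is a model of $E\cup G$. It contains as a subalgebra the model $\NN(\Gamma)$ obtained by taking $H_f=\Gamma_f$.

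\begin{lem}\label{lem:initial}
Evaluation of original terms is an isomorphism $\TT\to\NN(\Gamma)$. In particular, each $\Gamma_f$ embeds in $\TT$.
\end{lem}

\begin{proof}
Evaluation is onto because $X$ generates $\NN(\Gamma)$. Define $\psi\colon\NN(\Gamma)\to\TT$ by recursion on expressions, using the maps $\Gamma_f\to\TT$ and the operations of $\TT$. It respects $f$ and $i_f$ by the universal property of free products, and it respects uninterpreted symbols because $S$ holds in $\TT$. It also respects constants. Hence $\psi$ sends the value of an original term $t$ to $[t]$, and evaluation is injective.
\end{proof}

We identify $\TT$ with $\NN(\Gamma)$. For the remaining phases, assume that every $\Gamma_f$ has decidable word problem.

\medskip\noindent\textbf{Phase II.} If $f$ has a unit, put $M_f=\Gamma_f$ and $e_f=1_f$. Otherwise let $M_f$ be $\Gamma_f$ with a new identity $e_f$ adjoined, and use $e_f$ as a new constant. Apply Theorem~\ref{thm:strings} to $M_f$ and $X\setminus\{e_f\}$ to obtain $\Delta_f$, $\pi_f$ and $P_f$, with fresh letters outside $X$ for each $f$. The members of $\Delta_f\cup\{e_f\}$ are the \emph{letters of $f$}, and those outside $X$ are assigned to $f$. Let $C$ consist of $C_0$, $X$ and all letters.

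\medskip\noindent\textbf{Phase III.} For $v\in\Delta_f^*$, let $\bar f(v)$ be $e_f$, $v$ or $f(v)$ according as $|v|=0$, $|v|=1$ or $|v|\geq2$. Let $R$ consist of the following ground flat rules:
\begin{enumerate}[label=(R\arabic*)]
\item $c\to[c]$, for $c\in C_0\setminus X$;
\item $h(c_1,\ldots,c_n)\to c$, for each such equation of $S$ with $h$ uninterpreted;
\item $f(u)\to\bar f(v)$, for each rule $u\to v$ of $P_f$;
\item $i_f(b)\to\bar b$, for each group symbol $f$ and $b\in\Delta_f$;
\item $f(e_fb)\to b$ and $f(be_f)\to b$, for each semigroup symbol $f$ and each letter $b$ of $f$.
\end{enumerate}
\medskip

From now on $H_f=M_f\times V$. Interpret $b\in\Delta_f$ as $\pi_f(b)$, and $e_f$ as the identity of $H_f$. Then $\NN(H)$ is a model of $R\cup G$. The value of $t\in T(\Sigma,C)$ in this model is written $\val t$.

\subsection{Termination and Unique Normal Forms}

No rule of $R\cup R(G)$ duplicates a variable. As in the modularity theorem for such systems~\cite{Rus87}, this reduces termination to a single associative symbol.

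\begin{lem}\label{lem:termsn}
The relation $\Rightarrow_R$ terminates on $T(\Sigma,C)$.
\end{lem}

\begin{proof}
Suppose there is an infinite derivation. No rule creates an uninterpreted symbol or a constant of $C_0\setminus X$, so we may assume that (R1) and (R2) are not used. A \emph{layer} is a maximal connected set of nodes labelled $f$ or $i_f$, for one $f$. A step changes or removes one layer and may erase or merge others. So the number of layers is eventually constant. From then on the layers persist, and one of them, belonging to some $f$, is rewritten infinitely often. Replace each subterm directly below it that is not a letter of $f$ by a new constant $\diamond$. Such a subterm can no longer turn into a letter. We obtain an infinite derivation of terms built from $f$, $i_f$, $\diamond$ and the letters of $f$.

For words over these letters and $\diamond$, write $u\rightsquigarrow v$ if $v$ arises by deleting one $e_f$, or by applying a rule of $P_f$ with $e_f$ in place of an empty right-hand side. This relation is finitely branching. It terminates, as one sees by erasing all $e_f$ and cutting at the occurrences of $\diamond$. Let the \emph{rank} of $u$ be the pair formed by the maximal length of a $\rightsquigarrow$-derivation from $u$ and by $|u|$, ordered lexicographically. The rank decreases under $\rightsquigarrow$ and on passing to a proper factor. We read a term as the word of its $f$-factors, writing $\diamond$ for each factor headed by $i_f$.

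Number the occurrences of $i_f$ in the first term so that each has a larger number than all those below it. When $i_f(f(x,y))\to f(i_f(y),i_f(x))$ splits an occurrence, both new occurrences inherit its number. The property of the numbering is then preserved. A step \emph{touches} $k$ if it removes or splits an occurrence numbered $k$.

We show by induction that each $k$ is touched finitely often. Suppose smaller numbers are no longer touched, and consider the multiset of ranks of the arguments of the occurrences numbered $k$. A step inside such an argument touches no number, so it leaves the word of that argument unchanged or applies $\rightsquigarrow$ to it. Any other step that does not touch $k$ leaves the multiset unchanged. A step that touches $k$ removes members of the multiset or replaces one by the ranks of two proper factors. The multiset order is well-founded, so the claim follows.

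Eventually no number is touched. Each step then applies $\rightsquigarrow$ to one of a fixed finite collection of words, namely those of the whole term and of the arguments of $i_f$. This is a contradiction.
\end{proof}

Call a term \emph{safe} if all its outer subterms have values in $\TT$. Outer subterms of safe terms are safe.

\begin{lem}\label{lem:safe}
If $t$ is safe and $t\Rightarrow_R t'$, then $t'$ is safe.
\end{lem}

\begin{proof}
Steps preserve values. The rules (R1) and (R2) replace an outer subterm by a constant of $X$. Any other rule belongs to some $f$. The smallest outer subterm that contains its redex has the form $p[t_1,\ldots,t_n]$, where the context $p$ is built from the family of $f$ and the $t_j$ are outer. The step replaces it by a term built from this family, constants of $X$, and some of the $t_j$. So in all cases each outer subterm of $t'$ is a constant of $X$ or has the value of an outer subterm of $t$.
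\end{proof}

\begin{lem}\label{lem:unique}
Two safe irreducible terms with the same value are identical.
\end{lem}

\begin{proof}
We prove by induction on $n$ that evaluation is injective on safe irreducible terms $t$ of size at most $n$, and that $\val t$ lies in $X$, $N_0$ or $N_f$ according as the root of $t$ is in $X$, is uninterpreted, or is in the family of $f$. By (R1) there is no other case. A constant of $X$ is its own value.

Let $t=h(t_1,\ldots,t_k)$ with $h$ uninterpreted. If $h(\val{t_1},\ldots,\val{t_k})$ were a left side in $S$, then by induction each $t_j$ would be the constant $\val{t_j}\in X$, and (R2) would apply. So $\val t=(h,\val{t_1},\ldots,\val{t_k})\in N_0$, and this value determines the $t_j$ by induction.

Let the root of $t$ be in the family of $f$. Call a term \emph{alien} if its root is neither in $X$ nor in this family. Since $t$ is irreducible, it is an $f$-product of one or more factors, each of which is a letter of $f$, an alien $a$, or $i_f(a)$ for an alien $a$. No factor $a$ is adjacent to $i_f(a)$. By induction the aliens have values in $Z_f$, and distinct aliens have distinct values.

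Group consecutive letters into maximal blocks. By the unit rules, (R5) and (R3), each block is either $e_f$ alone or a nonempty $P_f$-irreducible word. If $f$ has a unit, the first case is impossible, because $t$ is irreducible and $t\neq1_f$. In the second case the value of the block is not the identity, by Theorem~\ref{thm:strings}(ii). Hence the values of the blocks and of the remaining factors form a nonempty reduced sequence for $\val t$ in $H_f[Z_f]$. As $\val t\in\NN(\Gamma)$, all blocks have values in $\Gamma_f$. This excludes the block $e_f$ for semigroup symbols too. By Theorem~\ref{thm:strings}(ii), each block is determined by its value. So $\val t$ determines $t$.

Finally, if $\val t$ were in $Z_f$, then $t$ would be an alien. If $\val t$ were some $x\in X$, then $t$ would be a single block, equal to the irreducible letter $x$. Both contradict the assumption on the root, so $\val t\in N_f$.
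\end{proof}

\begin{thm}\label{thm:main}
Let $E$ be a finite set of equations between original terms that separates units, as is always the case when there is at most one unit. The following are equivalent.
\begin{enumerate}
\item The relation $\approx_E^G$ on original terms is decidable.
\item Each $\Gamma_f$, for $f\in\Sigma_A$, has decidable word problem.
\item There is a finite extension $(C,R)$, conservative over $E$, such that $\Rightarrow_R$ terminates on $T(\Sigma,C)$, each admissible term has exactly one normal form, and two admissible terms are $\approx_R^G$-equal if and only if their normal forms are identical.
\end{enumerate}
In particular, under {\rm(3)}, two original terms are $\approx_E^G$-equal if and only if they have the same normal form. The extension can be computed from $E$ and a decision procedure for $\approx_E^G$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:initial} shows that (1) implies (2). Statement (3) implies (1), because $R\cup R(G)$ is finite and matching modulo $A$ is decidable.

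Assume (2), and take $C$ and $R$ from Phases II and III. Termination is Lemma~\ref{lem:termsn}. By Lemmas~\ref{lem:safe} and~\ref{lem:unique}, each safe term has exactly one normal form, and for safe terms $t,t'$ we have
\[
t\approx_R^G t'\ \Longrightarrow\ \val t=\val{t'}\ \Longrightarrow\ t\text{ and }t'\text{ have the same normal form}\ \Longrightarrow\ t\approx_R^G t'.
\]
Original terms and constants of $X$ are safe. Each $x\in X$ has the value of an original term and is therefore $\approx_R^G$-equal to it, so Definition~\ref{def:ext} is satisfied. Admissible terms are safe because $\NN(H)$ is a model of $R\cup G$. For original terms, $\val t=\val{t'}$ means $t\approx_E^Gt'$ by Lemma~\ref{lem:initial}, which gives conservativity.

A decision procedure for $\approx_E^G$ yields $X$, $S$ and decision procedures for the $M_f$. From these one computes the queue machines, the finite tables of exchanges, the sweeping machines and their rules. The words needed in Theorem~\ref{thm:strings} are then found by reduction.
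\end{proof}

\begin{rem}
The convergence theorem of~\cite{Kim25} also covers terms containing the constants introduced in Phases I and II of that paper. Applying Theorem~\ref{thm:main} to the output $S(E)$ of those phases, with all its constants regarded as original, gives a finite system that is confluent on the same set of terms whenever the word problem is decidable.
\end{rem}

\subsection{The Two Restrictions}

Call an extension \emph{retractive} if its new constants can be given values in $\TT$ in such a way that all its rules hold in $\TT$. This is so when the new constants abbreviate original terms, as they do in completion. For $\Sigma=\{f,i_f\}$, the extension constructed above is also retractive, through the projection $\Gamma_f\times V\to\Gamma_f=\TT$. The next proposition is an application of Squier's obstruction.

\begin{prop}\label{prop:sharp}
For $\Sigma=\{f,i_f\}$ there is a finite set $E$ with decidable word problem and with the following property. No conservative retractive finite extension in which $1_f$ is irreducible makes $\Rightarrow_R$ terminating and confluent on all of $T(\Sigma,C)$.
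\end{prop}

\begin{proof}
Let $E$ present Stallings' group $\Gamma$, the kernel of the map $F_2\times F_2\times F_2\to\mathbb Z$ that sends all six generators to $1$. This group is finitely presented and $H_3(\Gamma,\mathbb Z)$ is not finitely generated~\cite{Sta63}; see~\cite{BB97} for its description as a kernel. Its word problem is decidable because it is a finitely generated subgroup of a product of free groups.

Suppose such an extension exists. Then $\Gamma$ is a retract of the group $\hat\Gamma=T(\Sigma,C)/{\approx_R^G}$. An \emph{atom} is an irreducible term $c$ or $i_f(c)$ with $c\in C\setminus\{1_f\}$. Each normal form is a product of atoms, where $1_f$ is the empty product. A redex in a product of atoms is a left-hand side of $R$ or a product of $c$ and $i_f(c)$, so it involves at most $k$ consecutive atoms for some fixed $k$. The rules that send each reducible product of at most $k$ atoms to its normal form therefore make a finite convergent string rewriting system for $\hat\Gamma$. By Squier's theorem~\cite{Squ87}, a monoid with such a system has finitely generated third integral homology. But $H_3(\Gamma,\mathbb Z)$ is a direct summand of $H_3(\hat\Gamma,\mathbb Z)$, a contradiction.
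\end{proof}

For this $E$, completion cannot produce a finite convergent system, whatever precedence and abbreviations are chosen, while Theorem~\ref{thm:main} applies.

\begin{rem}\label{rem:uniform}
No partial algorithm computes an extension as in Theorem~\ref{thm:main}(3) from $E$ alone for all $E$ with decidable word problem. Such an algorithm would solve the word problem uniformly in all finitely presented groups with decidable word problem, which Boone and Rogers proved impossible~\cite{BR66}.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

This paper has shown that decidability is the exact condition for congruence closure modulo groups to be represented by finitely many ground flat rules, when termination is required on all terms and confluence on admissible ones. The same holds for any finite combination of semigroup, monoid and group symbols whose distinct units are not identified.

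Earlier general results obtain normal forms by enriching the rewriting mechanism. Bauer~\cite{Bau85} solves decidable word problems with two finite systems, the normal forms of the first being the inputs of the second. Dei\ss~\cite{Dei92} embeds every finitely generated monoid with decidable word problem in a monoid with a finite canonical conditional presentation. Bergstra and Tucker~\cite{BT95} specify computable algebras by finite complete systems that use variables and hidden function symbols. The rules added here are ground and unconditional, and they may be applied in any order. For a group symbol they also remain conservative when every new constant is subject to the group axioms.

Finite convergent systems are known for many particular classes of groups; see Gray and Linton~\cite{GL26} for recent results and references. By Squier's theorem they do not exist for all groups with decidable word problem, even after a direct factor is added. Confluence on the class of the empty word was studied for monadic systems by Madlener, Narendran and Otto~\cite{MNO91}. Corollary~\ref{cor:lambda} shows that, for terminating systems and up to the fixed factor $V$, this weaker property requires only decidability of a finitely presented group.

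We have not settled whether an extension that is not retractive can always be made confluent on all terms. For the pure group signature, this asks for an embedding of every finitely presented group with decidable word problem in a group with a finite convergent presentation. The recently announced embeddings into groups of type $F_\infty$~\cite{OAI26} indicate that homological finiteness is no obstacle to this. It would also be useful to bound the lengths of derivations in terms of the given decision procedure, since the present construction relies on exhaustive search.

\end{document}
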